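# The Price of Confidence in Network Experiments: A Fourth-Root Law for the Conflict Graph Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Network experiments are usually designed to minimize variance, but they are reported through confidence intervals. We show that these two goals call for different designs. The Conflict Graph Design estimates a causal effect with variance $O(\lambda/n)$, where $\lambda$ is the largest eigenvalue of the conflict graph. For outcomes with bounded second moments, we prove that the shortest honest $(1-\alpha)$-interval has worst-case length of order $\sqrt{\lambda/n}\,\{\log(1/\alpha)/\alpha\}^{1/4}$. This lies strictly between the Gaussian and Chebyshev scalings. It is attained by tuning the sampling parameter of the design to the confidence level, and the resulting increase in variance is unavoidable. Under bounded $q$th moments the exponent becomes $(1/q-1/4)_+$, so the polynomial price disappears exactly at the fourth moment. Finally, we give explicit networks on which Chebyshev's inequality yields rate-optimal intervals at every level, among all designs, even for binary outcomes.

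## 1 Introduction

In a network experiment, the outcome of a unit may depend on the treatments of its neighbors. Observing one potential outcome can then rule out observing many others. Kandiros, Pipis, Daskalakis and Harshaw (2024) record these exclusions in a *conflict graph*. Their Conflict Graph Design lets each unit request an exposure with probability $1/(r\lambda)$ and resolves conflicting requests by a fixed ordering. They recommend the sampling parameter $r=2$, which nearly minimizes the constant in their $O(\lambda/n)$ variance bound.

They offer two intervals. The length of the Chebyshev interval grows as $\alpha^{-1/2}$. The length of the Wald interval grows as $\sqrt{\log(1/\alpha)}$, but its guarantee is asymptotic and needs a degree condition. For independent data, a robust estimator closes such a gap using only second moments (Catoni, 2012). This suggests a first question:

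> *How fast must a valid interval for a network effect grow with the confidence level?*

The experimenter also chooses the randomization, which raises a second:

> *Should the design depend on the confidence level that will be reported?*

We answer both up to absolute constants. Call an interval *honest* if it has finite-sample coverage for all potential outcomes in a given moment class. Write $\ell=\log(1/\alpha)$.

**Main Result (Informal).** *Suppose that the $q$th moments of the potential outcomes are at most one, where $2\le q\le\infty$. Every network and contrastive effect admit a design and an honest interval of length*
$$O\Big(\sqrt{\lambda/n}\,\big\{\sqrt{\ell}+(\ell/\alpha)^{1/q-1/4}\big\}\Big),$$
*and no smaller order in $\alpha$ is possible. For $q=2$, there are networks on which every design attaining this length inflates the mean squared error by a factor of order at least $(\alpha\ell)^{-1/2}$.*

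The reason is that the estimator has two sources of error. *Sampling error* arises because few units make requests. It grows with $r$, and clipping the outcomes controls it at the Gaussian scale. *Blocking error* arises because one request can hide a large group of outcomes. It shrinks with $r$, but no estimator can remove its heavy tail, since the data contain no trace of the hidden group. The fourth root comes from balancing the two.

### 1.1 Application of Main Result

**Global and Direct Effects.** On a network $G$, the conflict graph is the two-hop graph $G^2$ for the global effect and $G$ for the direct effect, with loops added. Under second moments, we reduce the factor $\alpha^{-1/2}$ implied by the variance bound to $(\ell/\alpha)^{1/4}$. Our lower bounds hold for each of these two effects.

**Choosing the Sampling Parameter.** The appropriate choice at level $\alpha$ is $r=(\alpha\ell)^{-1/2}$. On our hardest networks, varying $r$ exhausts the possible trade-offs between levels. Every design is matched, up to a constant and simultaneously over a range of levels, by the Conflict Graph Design with a single value of $r$.

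**Fourth Moments.** Under fourth moments, we obtain finite-sample intervals of the Wald order $\sqrt{\lambda\ell/n}$ on every network. The Wald interval of Kandiros et al. (2024) is justified when the maximum conflict degree is $o(n^{1/9})$ and the variance is bounded below. We need neither condition, but we do need to know the moment bound.

### 1.2 Related Work

The closest optimality results concern mean squared error. Kandiros, Harshaw and Sävje (2026) bound the minimax risk in terms of the conflict graph, and they improve the $\lambda/n$ bound by deleting vertices. We use their moment classes and their deletion idea. Karwa and Airoldi (2026) derive risk lower bounds from the probability that a set of outcomes is jointly unobserved. Our lower bounds apply that principle to intervals, through the expected-length argument of Pratt (1961).

Finite-sample intervals for bounded outcomes are given by Tchetgen Tchetgen and VanderWeele (2012) under partial interference, and by Sandoval et al. (2026) without interference. Sävje, Aronow and Hudgens (2021) show that Chebyshev's inequality can be sharp for the Horvitz–Thompson estimator under unknown interference. Our lower bounds allow a known network and any design and interval.

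In robust mean estimation, it is known that the *estimator* may have to depend on the level (Devroye et al., 2016). Here the *design* must depend on it. Our clipping follows Bubeck, Cesa-Bianchi and Lugosi (2013), and our treatment of large jumps follows Fuk and Nagaev (1971). Section 4.3 uses the incidence geometry of Wenger (1991). It is inspired by the weak confidence guarantees of samplers that use little randomness (Canetti, Even and Goldreich, 1995).

## 2 Design-Based Inference Framework

### 2.1 Estimands and the Conflict Graph

The $n$ units are the vertices of a known network $G$ and receive treatments $Z\in\{0,1\}^n$. The *exposure* of a unit is the restriction of $Z$ to its closed neighborhood. Unit $i$ has a fixed potential outcome $y_i(e)$ for each exposure $e$, and we observe the outcome $Y_i$ at the realized exposure.

Each unit has two distinct exposures of interest, denoted $e_1$ and $e_0$. The estimand is
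$$\tau=\mu_1-\mu_0,\qquad \mu_k=\frac1n\sum_{i=1}^n y_i(e_k).$$
For the *global effect*, $e_1$ treats the whole closed neighborhood. For the *direct effect*, $e_1$ treats the unit and none of its neighbors. In both cases, $e_0$ leaves the closed neighborhood untreated.

The conflict graph $\mathcal H$ joins $i$ and $j$ if some exposure of interest of $i$ is incompatible with one of $j$. Every vertex has a loop. Let $\mathbf A$ be the adjacency matrix of $\mathcal H$, let $\lambda=\|\mathbf A\|\ge1$ be its largest eigenvalue, and let $d_i=(\mathbf A\mathbf 1)_i$. Then
$$\sum_i d_i^2=\|\mathbf A\mathbf 1\|^2\le\lambda^2n. \tag{1}$$

### 2.2 Honest Intervals

Let $\mathcal M_q$ contain the potential outcomes with $n^{-1}\sum_i|y_i(e_k)|^q\le1$ for $k=0,1$. For $q=\infty$, the requirement is $|y_i(e_k)|\le1$. Other bounds follow by rescaling. These classes shrink as $q$ grows, and $|\tau|\le2$ on each of them.

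A design $\mathcal D$ is the law of a random element $\omega$ that determines $Z$ and carries any auxiliary randomness. An interval $I=I(\omega,Y)$ is *honest at level $\alpha$* if $\Pr(\tau\notin I)\le\alpha$ for all $y\in\mathcal M_q$. Define
$$\mathcal L_q(\mathcal D,\alpha)=\inf_{I\text{ honest}}\ \sup_{y\in\mathcal M_q}\mathrm E|I|,\qquad \mathcal L_q(\alpha)=\inf_{\mathcal D}\mathcal L_q(\mathcal D,\alpha).$$
Thus our lower bounds cover intervals whose length depends on the data. Our upper bounds use intervals of fixed length.

Throughout, $0<\alpha\le1/16$ and logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, which do not depend on $q$.

## 3 The Design and Effect Estimator

### 3.1 Conflict Graph Design with Unequal Rates

Number the units so that the set $P(i)$ of earlier neighbors of $i$ in $\mathcal H$ has at most $\lambda-1$ elements. Such an *importance ordering* is obtained by repeatedly removing a vertex of minimum degree and placing it in the last free position (Wilf, 1967; Kandiros et al., 2024).

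Given rates $p_i\in[0,1/(2\lambda)]$, the design has two steps.

1. Independently for each $i$, let $U_i$ equal $e_1$ or $e_0$ with probability $p_i/2$ each, and equal $*$ otherwise.
2. Give unit $i$ exposure $e_k$ whenever the event $E_{ik}=\{U_i=e_k,\ U_j=*\text{ for all }j\in P(i)\}$ occurs. Set all remaining treatments to zero.

The units selected in the second step are pairwise nonadjacent in $\mathcal H$. Their prescribed treatments therefore agree wherever they overlap. The choice $p_i=1/(r\lambda)$ with $r\ge2$ is the original Conflict Graph Design, which we denote by $\mathcal D_r$.

### 3.2 Clipped Estimator

Let $[v]_T$ be the projection of $v$ onto $[-T,T]$. Choose thresholds $T_i\ge 0$, with $T_i=0$ when $p_i=0$. The estimator is $\hat\tau=\hat\mu_1-\hat\mu_0$, where
$$\hat\mu_k=\frac1n\sum_{i:\,p_i>0}[Y_i]_{T_i}\frac{\mathbf 1[E_{ik}]}{\Pr(E_{ik})},\qquad \Pr(E_{ik})=\frac{p_i}2\prod_{j\in P(i)}(1-p_j).$$

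Define $\varepsilon_j=\mathbf 1[U_j=*]/(1-p_j)-1$. These variables are independent and centered, with $|\varepsilon_j|\le1$ and $\mathrm E\varepsilon_j^2\le2p_j$. Let $\mathcal F_i=\sigma(U_1,\dots,U_i)$. The next lemma separates the bias, the sampling error and the blocking error.

**Lemma 3.1.** *Fix $k$. Put $x_i=[y_i(e_k)]_{T_i}$ and $u=\mathbf A|x|$, where $|x|$ is taken entrywise. Then*
$$n(\hat\mu_k-\mu_k)=\sum_i\{x_i-y_i(e_k)\}+\sum_iS_i+\sum_jB_j.$$
*Here $(S_i)$ and $(B_i)$ are martingale differences for $(\mathcal F_i)$. Both vanish when $p_i=0$, and otherwise*
$$|S_i|\le\frac{4|x_i|}{p_i},\qquad \mathrm E[S_i^2\mid\mathcal F_{i-1}]\le\frac{8x_i^2}{p_i},\qquad |B_i|\le2u_i|\varepsilon_i|.$$

## 4 Analysis of Confidence Intervals

Complete proofs of the lemma and the theorems are in the appendix.

### 4.1 Second Moments

Define
$$\Phi(r,\alpha)=\sqrt{r\log(1/\alpha)}+\frac1{\sqrt{r\alpha}}.$$
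Its two terms correspond to sampling and blocking.

**Theorem 4.1.** *For every network, every effect, every $r\ge2$ and every $\alpha$,*
$$\mathcal L_2(\mathcal D_r,\alpha)\lesssim\sqrt{\lambda/n}\ \Phi(r,\alpha).$$

In the worst case, no other design offers a better trade-off.

**Theorem 4.2.** *Consider the direct effect or the global effect. Let $m\ge16$ be a power of two and let $n\ge24m^4$. There is a network on $n$ units with $m\le\lambda\le5m$ and the following property. For every design $\mathcal D$, there is an $r\ge2$ such that*
$$\mathcal L_2(\mathcal D,\alpha)\gtrsim\sqrt{\lambda/n}\ \Phi(r,\alpha)\qquad\text{for all }\alpha\in[1/m,\,1/16].$$

*Proof Sketch.* Take many components, each with $m/t$ hubs that conflict with $mt$ leaves. The outcomes may be concentrated on the leaves of any one component. An interval much shorter than $\sqrt{mt/n}$ therefore requires each set of leaves to be observed with probability $1-O(\alpha)$. Each set of hubs is then observed with probability $O(\alpha)$. It follows that about $\log(1/\beta)/\alpha$ sets of hubs are missed together with probability above $\beta$. Placing the outcomes on those hubs makes intervals at level $\beta$ long. ∎

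**Corollary 4.3.** *On the networks of Theorem 4.2, the following hold for $\alpha\in[1/m,1/16]$.*

*(a) We have $\mathcal L_2(\alpha)\asymp\sqrt{\lambda/n}\,(\ell/\alpha)^{1/4}$. The upper bound holds on every network and for every $\alpha$.*

*(b) If some estimator under $\mathcal D$ has mean squared error at most $K\lambda/n$ on $\mathcal M_2$, then*
$$\mathcal L_2(\mathcal D,\alpha)\gtrsim\sqrt{\frac{\lambda}{Kn\alpha}}.$$

*Proof.* We have $\Phi(r,\alpha)\ge2(\ell/\alpha)^{1/4}$, with equality at $r=(\alpha\ell)^{-1/2}\ge2$. This gives (a). In (b), Chebyshev's inequality gives $\mathcal L_2(\mathcal D,1/16)\le8\sqrt{K\lambda/n}$. Hence the $r$ of Theorem 4.2 satisfies $r\lesssim K$, and the second term of $\Phi$ gives the claim. ∎

On these networks, an experimenter who has run a design with variance $O(\lambda/n)$ cannot improve on the Chebyshev order by any later analysis. Attaining (a) requires $K\gtrsim(\alpha\ell)^{-1/2}$. Both conclusions persist as $n\to\infty$ with $m$ and $\alpha$ fixed.

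The upper bound also combines with vertex deletion. Ignoring a set $W$ of units and running the proof of Theorem 4.1 on $\mathcal H-W$ gives
$$\mathcal L_2(\alpha)\lesssim\sqrt{|W|/n}+\sqrt{\lambda(\mathcal H-W)/n}\ (\ell/\alpha)^{1/4}.$$

### 4.2 Higher Moments

Higher moments limit how much of the effect can be concentrated behind one hub. Define
$$\Psi_q(\alpha)=\sqrt\ell+(\ell/\alpha)^{1/q-1/4}.$$

**Theorem 4.4.** *Let $2\le q\le\infty$.*

*(a) For every network, every effect and every $\alpha$, we have $\mathcal L_q(\alpha)\lesssim\sqrt{\lambda/n}\,\Psi_q(\alpha)$.*

*(b) For the direct effect or the global effect, and for every $\alpha$, there are networks with arbitrarily large $\lambda$ on which $\mathcal L_q(\alpha)\gtrsim\sqrt{\lambda/n}\,\Psi_q(\alpha)$.*

In particular, a bound of the Wald order $\sqrt{\lambda\ell/n}$ holds uniformly over networks and levels if and only if $q\ge4$.

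The design in (a) lowers the request rates of high-degree units. For $q=4$, it uses $p_i=1/(2\max\{\lambda,d_i\})$ and ignores units whose degree exceeds a threshold of order $(n\lambda^2/\ell)^{1/3}$.

### 4.3 Networks on Which Chebyshev's Inequality Is Optimal

Let $\mathcal R_q$ be the minimax mean squared error on $\mathcal M_q$, over all designs and estimators. It can be much smaller than $\lambda/n$. One might therefore hope that Theorem 4.4 remains true with $\mathcal R_q$ in place of $\lambda/n$. In fact, no general improvement on Chebyshev's inequality is possible at that scale.

**Theorem 4.5.** *For every $s=2^b$ with $b\ge5$, there is an explicit network on $n=s^3$ units such that, for the direct effect, all $q\in[2,\infty]$ and all $\alpha$,*
$$\mathcal R_q\asymp\frac1s\qquad\text{and}\qquad\mathcal L_q(\alpha)\asymp\min\Big\{1,\sqrt{\mathcal R_q/\alpha}\Big\}.$$
*The lower bounds hold even if all potential outcomes are known to lie in $\{0,1\}$.*

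In this network, the units that receive $e_1$ must lie on a single line of a finite geometry. The outcomes can be arranged so that any given line misses half of the outcome types with probability above $\alpha$.

## 5 Conclusion

Under interference, the variance bound of a design does not determine how short its intervals can be. With second moments, the worst-case price of confidence is a fourth root, and the sampling parameter of the Conflict Graph Design traces the whole trade-off. With fourth moments, the Gaussian order returns at the scale $\sqrt{\lambda/n}$.

These results have three limitations. First, the constants are not optimized, so the theorems describe growth in $1/\alpha$ and do not promise a numerical gain at $\alpha=0.05$. Second, the intervals use a known moment bound. Third, for $2<q<4$, the networks that force the polynomial term have $n/\lambda\asymp(\ell/\alpha)^{3/2}$. We have not determined the optimal length for other values of $n/\lambda$ in that range of $q$.

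# Appendix

## A Analysis of the Clipped Estimator

In this appendix we fix $k$ and write $y_i=y_i(e_k)$.

### A.1 Error Decomposition (Lemma 3.1)

Put $F_i=\prod_{j\in P(i)}(1+\varepsilon_j)$. Since $\sum_{j\in P(i)}p_j\le1/2$, this product and all its subproducts lie in $[0,2]$.

For $p_i>0$, put $\eta_i=2\cdot\mathbf 1[U_i=e_k]/p_i$. The contribution of unit $i$ to $n\hat\mu_k$ is
$$x_i\eta_iF_i=x_i+x_iF_i(\eta_i-1)+x_i(F_i-1).$$
Set $S_i=x_iF_i(\eta_i-1)$. The factor $F_i$ is $\mathcal F_{i-1}$-measurable. The factor $\eta_i-1$ is centered and independent of $\mathcal F_{i-1}$, and its absolute value and variance are both at most $2/p_i$. This proves the claims about $S_i$.

Telescoping each product $F_i$ gives $\sum_ix_i(F_i-1)=\sum_jB_j$, where
$$B_j=\varepsilon_j\sum_{i:\,j\in P(i)}x_i\prod_{j'\in P(i),\ j'<j}(1+\varepsilon_{j'}).$$
The coefficient of $\varepsilon_j$ is $\mathcal F_{j-1}$-measurable and has absolute value at most $2u_j$. ∎

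### A.2 Sampling Error

**Lemma A.1.** *Let $\theta>0$. Suppose that $T_i\le p_i/\theta$ for all $i$ and that $\sum_{p_i>0}y_i^2/p_i\le V$. Then*
$$\sum_{p_i>0}(|y_i|-p_i/\theta)_+\le\frac{\theta V}4,\qquad \Pr\Big(\Big|\sum_iS_i\Big|>2\theta V+\frac{4\ell}\theta\Big)\le2\alpha.$$

*Proof.* The first claim follows from $(v-T)_+\le v^2/(4T)$. For the second, Lemma 3.1 gives $|\theta S_i/4|\le1$. Since $e^v\le1+v+v^2$ on $[-1,1]$, successive conditioning gives
$$\mathrm E\exp\Big(\pm\frac\theta4\sum_iS_i\Big)\le\exp(\theta^2V/2).$$
Markov's inequality completes the proof. ∎

### A.3 Second Moments (Theorem 4.1)

Take $p_i=1/(r\lambda)$, $V=r\lambda n$, $\theta=\sqrt{\ell/V}$ and $T_i=p_i/\theta$. By Lemma A.1, the bias and the sampling error in Lemma 3.1 total at most $6.25\sqrt{r\lambda n\ell}$, except with probability $2\alpha$.

Martingale differences are orthogonal, and $\|u\|^2\le\lambda^2n$. Hence
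$$\mathrm E\Big(\sum_jB_j\Big)^2\le8\sum_jp_ju_j^2\le\frac{8\lambda n}r.$$
The blocking error is therefore at most $\sqrt{8\lambda n/(r\alpha)}$, except with probability $\alpha$.

Summing over $k=0,1$ gives $|\hat\tau-\tau|\le13\sqrt{\lambda/n}\,\Phi(r,\alpha)$, except with probability $6\alpha$. Now replace $\alpha$ by $\alpha/6$. This leaves the design unchanged and changes $\Phi$ by a bounded factor. ∎

### A.4 Higher Moments (Theorem 4.4(a))

For $q>4$, we have $\mathcal M_q\subseteq\mathcal M_4$ and $\Psi_4\le2\Psi_q$. We may thus assume $2\le q\le4$.

**Parameters.** Put
$$\kappa=\frac2q-\frac12,\qquad \rho=\max\Big\{1,\frac{(\ell/\alpha)^\kappa}\ell\Big\},\qquad w=\sqrt{\frac{\rho\lambda\ell}n}.$$
Then $w\le\sqrt{\lambda/n}\,\Psi_q(\alpha)$. If $w\ge1$, report the interval $[-2,2]$. Otherwise, put
$$T=w^{-1/(q-1)},\qquad \bar t=T^{q/2},\qquad \theta=\frac\ell{nw},\qquad t_i=\max\{1,d_i/\lambda\}.$$
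Use the rates and thresholds
$$p_i=\frac{\mathbf 1[t_i\le\bar t\,]}{2\rho\lambda\,t_i^{1-2\kappa}},\qquad T_i=\min\{T,\ p_i/\theta\}.$$
The definitions give $\bar t>1$ and the identities
$$\theta\lambda=\frac w\rho,\qquad T^{q-2}=\bar t^{\,1-2\kappa},\qquad \bar z:=\theta\lambda\bar t\,T=\frac{\bar t^{\,2\kappa}}\rho. \tag{2}$$

**Bias and sampling error.** By (1), $\sum_it_i^2\le2n$. Since $1-2\kappa=2(1-2/q)$, Hölder's inequality gives
$$\sum_{p_i>0}\frac{y_i^2}{p_i}\le2\rho\lambda\,n^{2/q}(2n)^{1-2/q}\le3\rho\lambda n=:V.$$
By (2), $\theta V=3nw$. Lemma A.1 shows that $|\sum_iS_i|\le10nw$, except with probability $2\alpha$.

The bias has three sources.

- By (1), at most $n/\bar t^{\,2}$ units have $p_i=0$. By Hölder's inequality, they contribute at most $n\bar t^{\,-2(1-1/q)}=nw$.
- Clipping at $T$ contributes at most $nT^{1-q}=nw$.
- Clipping at $p_i/\theta$ contributes at most $3nw/4$, by Lemma A.1.

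The total bias is at most $3nw$.

**Moments of the blocking jumps.** From now on, $j$ ranges over units with $p_j>0$. Put $z_j=\theta u_j$. These numbers are deterministic, and $z_j\le\theta d_jT\le\bar z$. From $\|u\|^2\le\lambda^2n$ we get
$$\sum_jp_jz_j^2\le\frac{\theta^2\lambda n}{2\rho}=\frac\ell{2\rho^2}\le\frac\ell2. \tag{3}$$

The power mean inequality gives $u_j^q\le d_j^{q-2}(\mathbf A|x|^{q/2})_j^2$, and we have $\|\mathbf A|x|^{q/2}\|^2\le\lambda^2n$. Since $q-2\ge1-2\kappa$, we also have
$$p_jd_j^{q-2}\le\frac{(\lambda\bar t\,)^{q-2}}{2\rho\lambda\,\bar t^{\,1-2\kappa}}.$$
Combining these bounds and using (2),
$$\sum_jp_jz_j^q\le\frac\ell{2\rho^2}\cdot\frac{(\bar z/T)^{q-2}}{\bar t^{\,1-2\kappa}}=\frac\ell2\cdot\frac{\bar z^{\,q}}{\bar t^{\,2}}. \tag{4}$$

**Choice of a cutoff.** We choose $z_*>0$ and call $j$ *large* if $z_j>z_*$. The choice will ensure that
$$\frac{e^{z_*}}{z_*^q}\sum_jp_jz_j^q\le\frac{e\ell}2,\qquad \Pr\Big(\Big|\sum_{j\text{ large}}B_j\Big|>nw\Big)\le\frac\alpha2. \tag{5}$$

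*Case 1: $\bar t^{\,2}\le\ell/\alpha$.* Take $z_*=\bar z$, so that no index is large. The convex function $v\mapsto e^{\kappa v}/\rho$ is at most $1$ at $v=0$ and at most $\ell$ at $v=\log(\ell/\alpha)$. It is thus at most $1+v$ at both points, and hence between them. Taking $v=\log\bar t^{\,2}$ gives $e^{\bar z}\le e\bar t^{\,2}$. Now (5) follows from (4).

*Case 2: $\bar t^{\,2}>\ell/\alpha$.* Take $z_*=\ell$. Since $\kappa q\le1$ and $(\ell/\alpha)^\kappa/\rho\le\ell$,
$$\frac{\bar z^{\,q}}{\bar t^{\,2}}=\frac{(\bar t^{\,2})^{\kappa q-1}}{\rho^q}\le\frac{(\ell/\alpha)^{\kappa q-1}}{\rho^q}\le\alpha\ell^{q-1}.$$
By (4), $\sum_jp_jz_j^q\le\alpha\ell^q/2$. This proves the first part of (5), and it shows that $\sum_{j\text{ large}}p_j\le\alpha/2$.

So, except with probability $\alpha/2$, every large $j$ has $U_j=*$ and hence $|\varepsilon_j|\le2p_j$. On that event, (3) gives
$$\Big|\sum_{j\text{ large}}B_j\Big|\le\frac4\theta\sum_{j\text{ large}}p_jz_j\le\frac4{\theta\ell}\sum_jp_jz_j^2\le\frac2\theta\le nw.$$

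**The remaining jumps.** Let $\psi(z)=e^z-1-z$. The ratio $\psi(z)/z^2$ increases on $(0,\infty)$ and is below $4$ at $z=4$. The ratio $e^z/z^q$ increases for $z\ge4$. Therefore
$$\psi(z)\le4z^2+\frac{e^{z_*}}{z_*^q}\,z^q\qquad\text{for }0\le z\le z_*. \tag{6}$$

We have $|\theta B_j/2|\le z_j|\varepsilon_j|$ and $\psi(z_j|\varepsilon_j|)\le\varepsilon_j^2\psi(z_j)$. The inequality $e^v\le1+v+\psi(|v|)$ then yields
$$\mathrm E\big[e^{\pm\theta B_j/2}\mid\mathcal F_{j-1}\big]\le\exp\{2p_j\psi(z_j)\}.$$
By (3), (5) and (6), these exponents sum to at most $(4+e)\ell\le7\ell$ over the indices that are not large. Markov's inequality bounds the absolute sum of the corresponding $B_j$ by $16\ell/\theta=16nw$, except with probability $2\alpha$.

**Conclusion.** The four bounds give $|\hat\mu_k-\mu_k|\le30w$, except with probability $4.5\alpha$. Thus $|\hat\tau-\tau|\le60w$, except with probability $9\alpha$. Apply the construction with $\alpha/9$ in place of $\alpha$, and note that $\Psi_q(\alpha/9)\lesssim\Psi_q(\alpha)$. ∎

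## B Lower Bounds at the Eigenvalue Scale

### B.1 Gadgets

Let $t$ divide $m$. An *$(m,t)$-gadget* is a component of the network with $m/t$ *hubs* and $mt$ *leaves*.

- For the direct effect, join every hub to every leaf.
- For the global effect, add $t$ *connectors*. Join each connector to every hub and to its own $m$ leaves.

A gadget has between $mt$ and $3mt$ units. Its conflict graph contains the complete bipartite graph between hubs and leaves, whose largest eigenvalue is $m$.

For the direct effect, the conflict eigenvalue is $m+1$. For the global effect, the remaining conflicts are covered by one clique on the hubs and connectors, of size at most $2m$, and by disjoint cliques of size $m+1$. In both cases, the eigenvalue lies in $[m,5m]$.

The *hub side* of a gadget consists of the outcomes $y_i(e_1)$ of its hubs. The *leaf side* consists of the outcomes $y_i(e_0)$ of its leaves. A set of outcomes is *missed* if none of them is observed. If a hub receives $e_1$, then every leaf has a treated neighbor. Hence **every assignment misses at least one side of each gadget**.

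### B.2 A Trade-off between Two Levels

Put $\delta(h)=\frac18(h/n)^{1-1/q}$.

**Lemma B.1.** *Suppose that $\mathcal L_q(\mathcal D,\alpha)<\delta(h)$. Then there is an event $\Omega$ with $\Pr(\Omega)\ge3/4$ such that every set $J$ of $h$ outcomes of the form $y_i(e_k)$ satisfies*
$$\Pr(\Omega\cap\{J\text{ is missed}\})\le\alpha.$$

*Proof.* Choose an honest interval whose worst-case expected length is below $\delta(h)$. Let $I_0$ be its value when all potential outcomes are zero, and put
$$\Omega=\{0\in I_0,\ |I_0|<8\delta(h)\}.$$
Honesty and Markov's inequality give $\Pr(\Omega)\ge1-\alpha-1/8\ge3/4$.

Now set $y_i(e_k)=(2k-1)(n/h)^{1/q}$ on $J$, and set all other outcomes to zero. This table belongs to $\mathcal M_q$ and has $\tau=8\delta(h)$. When $J$ is missed, the reported interval is $I_0$, which excludes $\tau$ on $\Omega$. Honesty gives the claim. ∎

**Lemma B.2.** *Let $\alpha,\beta\le1/16$, and let $g$ be a positive integer with $g\le\log(1/\beta)/(18\alpha)$. If the network contains $2g$ copies of the $(m,t)$-gadget, then every design satisfies*
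$$\mathcal L_q(\mathcal D,\alpha)\ge\delta(mt)\qquad\text{or}\qquad\mathcal L_q(\mathcal D,\beta)\ge\delta(gm/t).$$

*Proof.* Suppose that both inequalities fail. Let $\Omega$ be the intersection of the two events from Lemma B.1, so that $\Pr(\Omega)\ge1/2$.

Let $X$ count the copies whose hub side is not missed. Each such copy has its leaf side missed, so $\mathrm E[X\mathbf 1_\Omega]\le2g\alpha$. Markov's inequality gives
$$\Pr(\Omega\cap\{X\le8g\alpha\})\ge1/4.$$

Independently of the design, choose $g$ of the $2g$ copies uniformly at random. Let $J$ be the union of their hub sides. Whenever $X\le8g\alpha\le g/2$, the conditional probability given $\omega$ that $J$ is missed is
$$\prod_{i=0}^{X-1}\frac{g-i}{2g-i}\ge3^{-X}\ge3^{-8g\alpha}>\sqrt\beta.$$
The last step uses $8\log3<9$.

Some fixed choice of $J$ therefore has $\Pr(\Omega\cap\{J\text{ is missed}\})>\sqrt\beta/4\ge\beta$. Since $|J|=gm/t$, this contradicts Lemma B.1 at level $\beta$. ∎

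### B.3 The Gaussian Term

Let $\Sigma_N$ be a sum of $N$ independent uniform signs. Its atoms are two apart and have mass at most $N^{-1/2}$. Hence, for any interval $I$,
$$\Pr(\Sigma_N\in I)\le\tfrac12\qquad\text{if }N\ge16\text{ and }|I|\le\sqrt N/2. \tag{7}$$
By symmetry, $\Pr(\Sigma_N\ge\sqrt N/4)\ge1/4$ for $N\ge16$. The same holds for $1\le N<16$, because $\Pr(\Sigma_N=0)\le1/2$.

**Lemma B.3.** *If the network contains $N\ge\ell$ copies of the $(m,1)$-gadget, then every design satisfies*
$$\mathcal L_q(\mathcal D,\alpha)\ge\frac{m\sqrt{N\ell}}{12n}.$$

*Proof.* Put $h=\lfloor\ell/2\rfloor\ge\ell/4$ and $a=\sqrt{N\ell}/12$. Split $N$ signs into $h$ blocks, each of size at least $N/(2h)$. Applying the preceding tail bound to each block gives
$$\Pr(\Sigma_N\ge a)\ge4^{-h}\ge\alpha^{\log2}\ge2\alpha.$$
Thus any interval of length less than $2a$ excludes $\Sigma_N$ with probability at least $2\alpha$.

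Draw an independent uniform sign for each of the $2N$ sides. Use it as the value of every outcome in that side, and set all other outcomes to zero. Given $\omega$, select one missed side in each copy and condition on the signs of the other sides.

The reported interval $I$ is then fixed, while $\tau$ is distributed as a constant plus $(m/n)\Sigma_N$. Honesty gives $\alpha\ge2\alpha\Pr(|I|<2am/n)$. So $\mathrm E|I|\ge am/n$ on average over the signs, and hence for some choice of them. ∎

### B.4 Optimality of the Trade-off (Theorem 4.2)

For each $t=1,2,4,\dots,m$, take $2m^2$ copies of the $(m,t)$-gadget. These use at most $12m^4\le n/2$ units. Add $\lfloor n/(6m)\rfloor\ge n/(12m)$ copies of the $(m,1)$-gadget, and then isolated units until there are $n$ in total. This network has $m\le\lambda\le5m$.

Fix a design. With $\beta$ ranging over $[1/m,1/16]$, put
$$Q(\beta)=\frac{64n}m\,\mathcal L_2(\mathcal D,\beta)^2,\qquad r_0=\inf_\beta\frac{Q(\beta)}{\log(1/\beta)}.$$
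Lemma B.3 gives $r_0\ge1/27$. In particular, $Q(\beta)\ge1/10$ throughout this range.

Fix $\alpha$ in the same range. By definition, $Q(\alpha)\ge r_0\log(1/\alpha)$. We claim that also
$$Q(\alpha)\ge\frac1{360\,r_0\alpha}. \tag{8}$$
If $Q(\alpha)\ge m$, this follows from $m\ge1/\alpha$ and $r_0\ge1/27$.

Otherwise, let $t$ be the least element of $\{1,2,4,\dots,m\}$ that exceeds $Q(\alpha)$. Then $t\le10Q(\alpha)$. For each $\beta$, put $g=\lfloor\log(1/\beta)/(18\alpha)\rfloor$, which satisfies
$$\frac{\log(1/\beta)}{36\alpha}\le g\le m^2.$$
Lemma B.2 says that $Q(\alpha)\ge t$ or $Q(\beta)\ge g/t$. The first alternative fails, so
$$\frac{Q(\beta)}{\log(1/\beta)}\ge\frac1{360\,\alpha\,Q(\alpha)}.$$
Taking the infimum over $\beta$ proves (8). The two lower bounds on $Q(\alpha)$ give the theorem with $r=54r_0\ge2$. ∎

### B.5 Sharpness for Every Moment (Theorem 4.4(b))

It suffices to attain each of the two terms of $\Psi_q$ on some network.

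First, take $N\ge\ell$ copies of the $(m,1)$-gadget. Then $n\asymp mN$ and $\lambda\asymp m$, so Lemma B.3 gives $\mathcal L_q(\alpha)\gtrsim\sqrt{\lambda\ell/n}$.

Second, put $t=\lfloor\sqrt{\ell/(18\alpha)}\rfloor\ge1$, and let $m$ be any multiple of $t$. Take $2t^2$ copies of the $(m,t)$-gadget. Then $n\asymp mt^3$ and $\sqrt{\lambda/n}\asymp t^{-3/2}$. With $\beta=\alpha$ and $g=t^2$, the two alternatives of Lemma B.2 coincide. Hence
$$\mathcal L_q(\alpha)\ge\delta(mt)\asymp t^{-2+2/q}\asymp\sqrt{\lambda/n}\ t^{2/q-1/2}\asymp\sqrt{\lambda/n}\ (\ell/\alpha)^{1/q-1/4}.$$
In both examples, $m$ can be arbitrarily large. ∎

## C Optimality of Chebyshev's Inequality (Theorem 4.5)

### C.1 The Network

The units are the points of $\mathbb F_s^3$. A *line* is a set $x+\mathbb F_sv_c$, where $v_c=(1,c,c^2)$ and $c\in\mathbb F_s$. Join two distinct points in $G$ unless they lie on a common line.

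Suppose that three pairwise nonadjacent points did not lie on one line. Their differences would give a linear dependence among three distinct vectors $v_c$, which the Vandermonde determinant rules out. So every independent set of $G$ is contained in a line. In particular, under any assignment, the units receiving $e_1$ lie on one line.

### C.2 Upper Bound

Choose $x$ and $c$ independently and uniformly, and put $L=x+\mathbb F_sv_c$. Treat the points of $L$ by independent fair coins, and leave all other points untreated. Each $i\in L$ then receives exposure $e_{Z_i}$. Put
$$\hat\tau=\frac2s\sum_{i\in L}(2Z_i-1)Y_i.$$

Given $L$, the mean of $\hat\tau$ is the average over $L$ of $f(i)=y_i(e_1)-y_i(e_0)$. Thus $\hat\tau$ is unbiased. Its conditional variance is $s^{-2}\sum_{i\in L}\{y_i(e_1)+y_i(e_0)\}^2$, which has expectation at most $4/s$.

Expand $f$ in the orthonormal characters $\chi_a(x)=(-1)^{\operatorname{Tr}(a\cdot x)}$. The average of $f$ over $L$ is
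$$\sum_a\hat f(a)\,\chi_a(x)\,\mathbf 1[a\cdot v_c=0].$$
For $a\ne0$, the equation $a\cdot v_c=0$ has at most two solutions $c$. By Parseval's identity, the variance of this average is at most $(2/s)\,n^{-1}\sum_if(i)^2\le8/s$.

Hence $\mathcal R_q\le12/s$. Chebyshev's inequality and the bound $|\tau|\le2$ give
$$\mathcal L_q(\alpha)\le7\min\{1,(\alpha s)^{-1/2}\}.$$

### C.3 Lower Bound

Fix a design and an interval $I$ that is honest for binary outcomes. Let $j$ be the least integer with $j\ge5$ and $2^j\ge16\alpha s$. Then $j\le b$ and $2^j\le32\max\{1,\alpha s\}$.

**Two priors.** For $h\in\{j-1,j\}$, define a prior $\Pi_h$ as follows. Draw a uniformly random $\mathbb F_2$-linear map $\phi:\mathbb F_s^3\to\mathbb F_2^h$, and independent fair bits $\sigma(a)$ for $a\in\mathbb F_2^h$. Put $y_i(e_1)=\sigma(\phi(i))$, and set all other outcomes to zero.

For each $\omega$, fix a line $x_0+W$ that contains the units receiving $e_1$. Here $W$ has dimension $b$ over $\mathbb F_2$. The interval depends on the outcomes only through their restriction to this line.

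**Two events.** Under $\Pi_{j-1}$, let $\mathcal E_0$ be the event that $\phi|_W$ has rank $j-1$. A union bound over linear dependencies among the coordinates of $\phi|_W$ gives
$$\Pr(\mathcal E_0)\ge1-2^{j-1-b}\ge1/2.$$

Under $\Pi_j$, let $\mathcal E_1$ be the event that $\phi|_W$ has rank $j-1$ and $\phi$ is onto. We bound its probability in three steps.

1. The first $j-1$ coordinates of $\phi|_W$ are linearly independent with probability at least $1/2$.
2. The last coordinate then lies in their span with probability $2^{j-1-b}$.
3. Given any restriction $\phi|_W$ of rank $j-1$, the full map is onto with probability $1-2^{-2b}\ge3/4$.

Therefore
$$\Pr(\mathcal E_1)\ge\frac{3\cdot2^j}{16s}\ge3\alpha.$$

**The events are indistinguishable.** The conditional probabilities of $\mathcal E_0$ and $\mathcal E_1$ given $\omega$ do not depend on $\omega$. Given $\omega$ and either event, the kernel of $\phi|_W$ is a uniformly random subspace of codimension $j-1$ in $W$. This follows from invariance under $GL(W)$, since the probability in step 3 does not depend on the restriction. The outcomes on the line are then independent fair bits on the cosets of that kernel.

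Hence $I$ has the same law, say $\nu$, under $\Pi_{j-1}$ given $\mathcal E_0$ and under $\Pi_j$ given $\mathcal E_1$.

**The interval must be long.** On $\mathcal E_1$, we have $\tau=2^{-j}\sum_a\sigma(a)$, and exactly $2^{j-1}$ of these bits do not appear on the line. Condition on $\omega$, on $\phi$, and on the bits that do appear. Then $I$ is fixed, and $\tau$ is distributed as a constant plus $2^{-j-1}\Sigma_{2^{j-1}}$.

By (7), an interval of length at most $w_j=2^{-(j+5)/2}$ fails to cover with conditional probability at least $1/2$. Honesty under $\Pi_j$ thus requires
$$\alpha\ge3\alpha\cdot\tfrac12\,\nu(|I|\le w_j).$$
So $\nu(|I|>w_j)\ge1/3$. Under $\Pi_{j-1}$, this gives
$$\mathrm E|I|\ge\frac12\cdot\frac13\,w_j\ge\frac1{192}\min\{1,(\alpha s)^{-1/2}\}.$$
Some binary table of outcomes therefore has at least this expected length.

Finally, an estimator with worst-case mean squared error $R$ yields an honest interval of length $8\sqrt R$ at level $1/16$. The last display at $\alpha=1/16$ gives $R\gtrsim1/s$. Hence $\mathcal R_q\asymp1/s$, which completes the proof. ∎
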